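# Convergence of a Grid Method for Optimization over Distribution Functions: a Proof by One Separating Hyperplane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounds for a Bayes estimate under incomplete prior information are extreme values of a ratio of two integrals over a class of distributions. Golodnikov, Knopov, Pardalos and Uryasev compute them by solving one linear program on each of a sequence of nested grids. We give a short proof of their convergence theorem for piecewise continuous data on a compact set, under an interior point condition on the constraints. One separation argument in a finite-dimensional space treats inequality constraints and fixed moments together. Convergence of the values is proved under the original hypotheses of their linear-fractional theorem. Optimality of the limit distributions is proved when, in addition, the integrand linearized at the optimal value is lower semi-continuous. The original argument uses this property tacitly, and an example shows that the assertion can fail without it.

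## 1 Introduction

In reliability studies a prior distribution is often known only through a few moments or quantiles. The posterior mean then ranges over an interval, whose end points are found by optimizing a linear-fractional functional over all admissible priors. Golodnikov, Knopov, Pardalos and Uryasev [4] proposed a grid method for this problem. Their main result, Theorem 11, asserts that the computed values converge to the optimal value and that limits of the computed distributions are optimal. Their Theorems 2, 3 and 9 concern linear functionals.

The proof in [4] first obtains an optimal step-function from the Carathéodory theorem. This function is mixed with a strictly feasible one, and its steps are moved to nearby nodes while the errors are estimated. The construction is carried out separately for lower semi-continuous data, for upper semi-continuous data and for fixed moments. The last case also needs the geometry of the moment space and a Vandermonde system. The proof of Theorem 11 then invokes the construction again, at formula (95). We know of no other proof of that theorem.

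Here no distribution is approximated. A hyperplane turns optimality on the grids into an inequality between functions at the nodes. This inequality extends to all points by density and is then integrated. Feasibility never has to be restored, so equality constraints need no separate treatment. The existence of an optimal step-function comes out at the end, instead of being needed at the start.

The ingredients are classical. The separation argument is the one behind duality for moment problems; see Isii [6], Karlin and Studden [7] and Kemperman [8], and, for later treatments, [5, 12]. The update of the ratio and its monotonicity are due to Dinkelbach [2]. The corresponding linearization in Bayes analysis is due to Lavine [9]. For numerical methods based on duality see [1, 3]. Salako and Muhammad [11] study Dinkelbach-type iterations and approximation for priors with prescribed masses on the cells of a partition. Our contribution is to apply the separation argument to the nodes alone, where it replaces all the approximation constructions of [4].

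The paper has three aims: (1) to prove one convergence theorem for both kinds of constraints; (2) to derive the convergence theorems of [4] from it; and (3) to identify two tacit assumptions without which Theorems 9 and 11 of [4] are false as printed. No result of [4] and no duality theorem is used.

## 2 Problem statement

Let $X\subset R^n$ be compact. We identify a distribution function with a Borel probability measure on $X$, and convergence of distributions means weak convergence. Let $g_1,g_2,f_1,\dots,f_m$ be real-valued Borel functions on $X$, all bounded below, with $g_2$ also bounded above. Put

$$J_1(H)=\int_X g_1\,dH,\qquad J_2(H)=\int_X g_2\,dH,\qquad \psi_i(H)=\int_X f_i\,dH .$$

Split $\{1,\dots,m\}$ into two sets $I$ and $E$, either of which may be empty. For $b\in R^m$, let $K(b)$ consist of the distributions $H$ with

$$\psi_i(H)\le b_i\quad(i\in I),\qquad \psi_i(H)=b_i\quad(i\in E). \tag{1}$$

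Fix $a\in R^m$ and write $K=K(a)$. As in [4], we suppose throughout that $J_2\ge\gamma>0$ on $K$. The quantity to be computed is

$$t_*=\inf_{H\in K}\varphi(H),\qquad \varphi(H)=\frac{J_1(H)}{J_2(H)}. \tag{2}$$

Since $g_1$ is bounded below, $t_*>-\infty$.

Let $R_1\subset R_2\subset\cdots$ be nonempty finite subsets of $X$, and let $D=\bigcup_s R_s$ be the set of all nodes. Let $K_s$ be the set of distributions in $K$ concentrated on $R_s$, and put $K_\infty=\bigcup_s K_s$. We use two conditions.

**Condition A.** The set $X$ is a union of sets $A_0,\dots,A_q$ such that $D\cap A_j$ is dense in $A_j$ for each $j$. The restrictions to $A_j$ of $g_1$ and of $f_i$, $i\in I$, are upper semi-continuous. The restrictions to $A_j$ of $g_2$ and of $f_i$, $i\in E$, are continuous.

**Condition B.** The set $K(b)$ is nonempty for all $b$ in some neighborhood of $a$.

Condition A includes the piecewise continuity assumed in [4]. Condition B includes both strict feasibility of inequality constraints and interiority of a vector of moments. The details are in Section 5.

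## 3 Nonnegativity of a linear functional

We need the elementary separation theorem [10, Theorem 11.3]: if $C$ and $N$ are disjoint nonempty convex subsets of $R^{m+1}$, then some $\lambda\ne0$ satisfies $\lambda\cdot y\le\lambda\cdot z$ for all $y\in N$ and $z\in C$. Neither set has to be closed.

**Theorem 1.** Suppose that

1. Conditions A and B hold.
2. The function $h:X\to R$ is Borel and bounded below, and its restriction to each $A_j$ is upper semi-continuous.
3. $\int h\,dG\ge0$ for every $G\in K_\infty$.

Then $\int h\,dH\ge0$ for every $H\in K$.

**Proof.** Consider the convex sets

$$C=\operatorname{co}\{(h(x),\,f_1(x)-a_1,\dots,f_m(x)-a_m):x\in D\},$$

$$N=\{y\in R^{m+1}: y_0<0,\ \ y_i\le0\ (i\in I),\ \ y_i=0\ (i\in E)\}.$$

They are disjoint. Indeed, any finite set of nodes lies in one grid, so the weights of a convex combination belonging to $N$ would define a distribution $G\in K_\infty$ with $\int h\,dG<0$.

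Let $\lambda=(\lambda_0,\dots,\lambda_m)\neq0$ separate the two sets as above. The separating inequality also holds for $y$ in the closure of $N$. Taking for $y$ large negative multiples of the coordinate vectors gives $\lambda_0\ge0$ and $\lambda_i\ge0$ for $i\in I$. Taking $y=0$ gives

$$L(x):=\lambda_0h(x)+\sum_{i=1}^m\lambda_i\,(f_i(x)-a_i)\ \ge\ 0 \tag{3}$$

for all $x\in D$.

By the signs of the coefficients, the restriction of $L$ to $A_j$ is upper semi-continuous. Thus $\{x\in A_j:L(x)\ge0\}$ is closed in $A_j$, and it contains the dense subset $D\cap A_j$. Hence (3) holds on all of $X$.

Suppose that $\lambda_0=0$. For small $\varepsilon>0$, Condition B provides $H\in K(b)$ with $b_i=a_i-\varepsilon\lambda_i$. Then $\int L\,dH\le-\varepsilon\sum_{i=1}^m\lambda_i^2<0$, contrary to (3). Therefore $\lambda_0>0$. Integrating (3) with respect to any $H\in K$ now yields

$$\lambda_0\int h\,dH\ \ge\ \sum_{i=1}^m\lambda_i\,(a_i-\psi_i(H))\ \ge\ 0.\qquad\diamond$$

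Theorem 1 also shows that the constraints can be met on the grids. If $K_\infty$ were empty, the theorem would apply to $h\equiv-1$, which is absurd because $K\neq\emptyset$. So, under Conditions A and B, $K_s$ is nonempty for all large $s$. We discard the finitely many infeasible grids and number the others from 1.

## 4 Optimization of a linear-fractional functional under inequality and equality constraints

The method of [4, Section 6] takes the following form in our notation.

**Algorithm.** Start from any real number $t_0$. At iteration $s\ge1$, find a basic optimal solution $H_s$ of

$$J_1(G)-t_{s-1}J_2(G)\to\min,\qquad G\in K_s, \tag{4}$$

and put $t_s=\varphi(H_s)$.

Problem (4) is a linear program in the masses at the nodes of $R_s$, with a nonempty compact feasible set. Apart from nonnegativity it has $m+1$ constraints, so $H_s$ has at most $m+1$ steps.

**Theorem 2.** In the setting of Section 2, suppose that Conditions A and B hold. Then:

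(a) The sequence $t_1,t_2,\dots$ is non-increasing and converges to $t_*$.

(b) Suppose also that $g_1-t_*g_2$ and $f_i$, $i\in I$, are lower semi-continuous on $X$, and that $f_i$, $i\in E$, are continuous on $X$. Then $\{H_s\}$ has a convergent subsequence. The limit of every convergent subsequence belongs to $K$, minimizes $\varphi$ over $K$, and has at most $m+1$ steps.

**Proof.** (a) Optimality of $H_s$ in (4) means that

$$J_1(G)-t_{s-1}J_2(G)\ \ge\ (t_s-t_{s-1})\,J_2(H_s)\qquad\text{for all }G\in K_s. \tag{5}$$

For $s\ge2$ and $G=H_{s-1}$ the left side is zero, so $t_s\le t_{s-1}$. Since $t_s\ge t_*>-\infty$, the sequence has a finite limit $t\ge t_*$.

Fix $G\in K_\infty$ and let $s\to\infty$ in (5). The right side tends to zero because $g_2$ is bounded, so $\int(g_1-tg_2)\,dG\ge0$. By Theorem 1 with $h=g_1-tg_2$, the same inequality holds for every $H\in K$. Thus $\varphi\ge t$ on $K$, and $t=t_*$.

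(b) Describe $H_s$ by $m+1$ points $x^s_l\in X$ and their masses $p^s_l$, allowing zero masses. These data range over a compact set. Hence every subsequence has a further subsequence along which $x_l^s\to x_l^*$ and $p_l^s\to p_l^*$ for all $l$. Along it, $H_s$ converges to the step-function $H^*$ with these points and masses. Since weak limits are unique, it suffices to prove that each such $H^*$ is optimal.

The masses are nonnegative, so along this subsequence every real-valued lower semi-continuous function $u$ satisfies

$$\int u\,dH^*=\sum_l p_l^*u(x_l^*)\le\liminf\sum_l p_l^su(x_l^s)=\liminf\int u\,dH_s .$$

The choices $u=f_i$ for $i\in I$ and $u=\pm f_i$ for $i\in E$ give $H^*\in K$. The choice $u=g_1-t_*g_2$ gives

$$J_1(H^*)-t_*J_2(H^*)\le\liminf\,(t_s-t_*)J_2(H_s)=0 .$$

Therefore $\varphi(H^*)=t_*$. $\diamond$

## 5 Special cases and examples

It remains to compare our hypotheses with those of [4].

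### 5.1 Linear-fractional functional under inequality constraints

In Theorem 11 of [4], $E=\emptyset$, the functions $g_1,f_1,\dots,f_m$ are lower semi-continuous, and $g_2$ is upper semi-continuous and bounded. These functions are Borel and, since $X$ is compact, bounded below.

The standing assumptions of [4, Section 6] make all the functions continuous on each surface of discontinuity $A_1,\dots,A_q$ and on the remainder $A_0$ of $X$. The grid $R_s$ contains an $r_s$-net of each $A_j$, where $r_s\to0$. This gives Condition A. The theorem also assumes a distribution $\tilde H$ with $\psi_i(\tilde H)<a_i$ for all $i$. It belongs to $K(b)$ for all $b$ near $a$, which gives Condition B.

Theorem 2(a) therefore proves $t_s\to t_*$ with no additional assumption. Theorem 2(b) proves that the minimum is attained and that all limit distributions are optimal, provided $g_1-t_*g_2$ is lower semi-continuous. This is automatic if $t_*\ge0$, and also if $g_2$ is continuous.

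The argument in [4] relies on the same property when, after Theorem 10, it applies the result for lower semi-continuous integrands to $g_1-t_*g_2$. The property is missing from the printed statement of Theorem 11, and it cannot simply be omitted.

**Example 1.** Let $X=[0,1]$, $m=1$, $f_1\equiv0$ and $a_1=1$, so that every distribution is strictly feasible. Put

$$g_1\equiv-1,\qquad g_2(0)=2,\qquad g_2(x)=1+x^2|3x-1|\quad(x>0).$$

Take $A_0=(0,1]$, $A_1=\{0\}$ and $R_s=\{k2^{-s}:0\le k\le2^s\}$. As in [4], start from $t_0=\varphi(H_0)$ for a step-function $H_0$. All printed hypotheses of Theorem 11 hold, and $t_*=-1$ is attained by the unit mass at $1/3$.

Every $t_s$ is negative, so $H_s$ is concentrated on the nodes minimizing $g_2$ over $R_s$. Since $g_2(2^{-s})\le1+4^{-s}$, the node $0$ is not among them. Every node satisfies $|3x-1|\ge2^{-s}$, so every minimizing node satisfies $x^2\le2^{-s}$. Hence $H_s$ converges to the unit mass at $0$, at which $\varphi=-1/2>t_*$.

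### 5.2 Linear functional under inequality constraints

Put $g_1=f_0$ and $g_2\equiv1$. Then the solutions of (4) do not depend on $t_{s-1}$, and the method is that of [4, Section 4]. Since $g_2$ is continuous, Section 5.1 gives all of Theorem 2 of [4].

In Theorem 3 of [4], the functions $f_0,\dots,f_m$ are bounded and upper semi-continuous on $X$, and the constraints are strictly feasible. Condition A holds with the single set $A_0=X$, so that theorem follows from Theorem 2(a).

### 5.3 Fixed moments

Let $X$ be a segment, $I=\emptyset$ and $f_i(x)=x^i$, and let the mesh of the grids tend to zero. Condition B says exactly that $a$ is an interior point of the moment space.

In Theorem 9 of [4], $g_2\equiv1$, and $g_1=f_0$ is bounded and lower semi-continuous with finitely many discontinuities. The proof given there chooses nodes on a side from which $f_0$ is continuous, and so presupposes that such a side exists. We need only that each point of discontinuity be either a node or a point of one-sided continuity.

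To check Condition A, take as the sets $A_j$ the intervals left after removing the discontinuities. A discontinuity that is a node forms a set of its own. Any other discontinuity is attached to an adjacent interval from which $f_0$ is continuous. Both parts of Theorem 2 now apply and give the conclusions of Theorem 9. Some proviso of this kind is necessary.

**Example 2.** On $[0,1]$, let $f_0(1/3)=-1$ and $f_0=0$ elsewhere. Fix the mean at $1/3$ and use the grids of Example 1. The printed hypotheses of Theorem 9 hold, but $t_s=0$ for all $s\ge1$, whereas $t_*=-1$.

Theorem 2 also covers linear-fractional functionals under fixed moments, a case stated without proof in [4] and used in its numerical section. For $k$ failures in $r\geq1$ trials, take

$$X=[0,1],\qquad g_2(x)=x^k(1-x)^{r-k},\qquad g_1(x)=\pm x\,g_2(x).$$

Let the first two prior moments satisfy $\mu_1^2<\mu_2<\mu_1$, so that they form an interior point of the moment space. All the functions are continuous, and by Jensen's inequality every $H\in K$ satisfies

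$$J_2(H)\ge\int\big(x(1-x)\big)^r\,dH\ge(\mu_1-\mu_2)^r>0 .$$

Both parts of Theorem 2 apply. The plus sign gives the lower bound for the Bayes estimate, and the minus sign gives the negative of the upper bound. In each case every limit distribution is an extremal prior with at most three steps.
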